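# A Short Proof of a Corrected Nonredundancy Theorem for Parallel Asynchronous Global Search

Claude

*Autonomous unpublished manuscript*

Sergeyev and Grishagin stated conditions under which their asynchronous algorithm with two processors evaluates a univariate Lipschitz function only at points that the sequential method also uses. Their statement is shown to be false as printed, and a corrected statement with the same constants is given a short, self-contained proof. As in their analysis, both methods share the initial points and a constant Lipschitz estimate. The correction places the length condition on the interval containing the second minimizer, imposes the local Lipschitz condition at every step considered, and requires the preceding trials to be nonredundant. The last requirement is automatic for the initial trials and is unnecessary when the reliability parameter is at least $1+\sqrt2$. One spacing inequality replaces the convergence theory used in the original argument.

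**KEY WORDS:** Lipschitz optimization; information algorithm; asynchronous trials; redundancy; packing argument.

## 1. INTRODUCTION

We study parallel search for the solution of the problem

$$\min\{\phi(x): x\in[a,b]\},\tag{1}$$

where $\phi$ is a Lipschitz function. An evaluation of $\phi$ is called a *trial*. The information algorithm of Strongin [8] makes one trial at a time. Its parallel versions (see Sergeyev and Strongin [7]; Strongin and Sergeyev [9, 10]; Grishagin, Sergeyev, and Strongin [3]) choose new points while some values are still unknown. They may therefore make *redundant* trials, at points that the sequential method never visits.

The main result of Sergeyev and Grishagin [6], their Theorem 3, gives conditions intended to exclude redundancy for an asynchronous version with two processors. Its proof uses the description of limit points in Theorems 1 and 2 of [6], whose proofs are in turn referred to [5, 7, 9]. It then passes to the limit in the characteristics, determines which intervals receive sequential trials and which do not, and embeds the sequential trial set in the parallel one. We know of no other proof of the asynchronous statement and of no earlier correction.

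The proof below needs none of those steps. It observes that a trial in an interval with a large characteristic is far from all earlier trials, so there can be only finitely many such trials. The printed statement itself cannot be proved, because it has counterexamples. We prove it with three corrections, keeping its constants and its standing assumptions (common initial points and a constant Lipschitz estimate). We also show that none of the three corrections can be omitted in general.

Several ingredients are borrowed. Lemma 1, and the remark that one busy processor cannot block two intervals, come from [6]. The local Lipschitz condition goes back to Sergeyev [5]. Comparing two searches through the nodes that both must process is familiar in branch and bound (see Lai and Sahni [4]; de Bruin, Kindervater, and Trienekens [2]). Packing arguments are known for the Piyavskii–Shubert method (see Bouttier *et al.* [1, Section 3.1]), and Lemma 2 adapts that idea to Strongin's characteristic.

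Section 2 describes the algorithm and the printed statement. Section 3 contains the proofs, Section 4 gives the counterexamples, and Section 5 summarizes the results.

## 2. THE ASYNCHRONOUS PARALLEL ALGORITHM AND ITS REDUNDANCY

For an interval $I=[u,v]$, write $|I|=v-u$, $d=\phi(v)-\phi(u)$, and $s(I)=|d|/|I|$. Let $K(I)$ be the least Lipschitz constant of $\phi$ on $I$. At any moment, a *cell* is a closed interval between neighboring points of completed trials. A cell is *free* if no trial is running inside it.

The first $k_0$ trials are started at prescribed points, which include $a$ and $b$. After that, a processor that becomes idle acts as follows.

*Step 1.* It sets $L=r\mu$, where $r>1$ is the reliability parameter and $\mu$ is the largest slope $s(I)$ of a cell.

*Step 2.* It chooses, breaking ties arbitrarily, a free cell $I$ with the largest *characteristic*

$$R(I)=L|I|+\frac{d^2}{L|I|}-2\bigl(\phi(u)+\phi(v)\bigr).\tag{2}$$

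*Step 3.* It *splits* $I$, that is, starts a trial at the point

$$S(I)=\frac{u+v}{2}-\frac{d}{2L}.\tag{3}$$

With one processor this is the sequential method. Let $W$ be the set of all its trial points when it runs forever. With two processors it is the asynchronous parallel algorithm (APA). We number the APA points $x^1,x^2,\dots$ in the order in which their trials start, and call the choice of $x^k$, $k>k_0$, *iteration* $k$. The redundancy coefficient is

$$\tau(m,n)=\frac{\operatorname{card}\bigl(\{x^{n+1},\dots,x^m\}\setminus W\bigr)}{m-n},\qquad m>n\ge0.$$

Throughout, we adopt the two assumptions made before Theorem 3 in [6]: *the methods have the same initial points, and both use one constant value $\mu=M>0$ after the initial stage.* Thus $R(I)$ and $S(I)$ depend only on $I$. Every cell satisfies $s(I)\le M$, so $S(I)$ is interior to $I$, and its distance from the nearer endpoint is

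$$\rho(I)=\frac{L|I|-|d|}{2L}\ge\theta|I|,\qquad \theta=\frac{r-1}{2r}.\tag{4}$$

Adding a constant to $\phi$ changes no decision, so we take $\min\phi=0$.

The local Lipschitz condition of [6] for an interval $J$ is

$$L>K(J)+\sqrt{K(J)^2-s(J)^2}.\tag{5}$$

Subtracting $K(J)$ and squaring shows that (5) makes the quantity

$$c(J)=L+s(J)^2/L-2K(J)$$

positive. Let $x^*$ be a global minimizer and let $x'$ satisfy $\phi(x')-\phi(x^*)\le\delta$. For the current interval $J'$ containing $x'$, put

$$\tilde\varepsilon=4\delta/c(J').\tag{6}$$

**The printed statement** [6, Theorem 3] assumes that $x'$ is a local minimizer, that $\delta>0$, and that trial times are bounded. It further assumes that a trial point $x^n$ lies between $x^*$ and $x'$, and that from some iteration onward the intervals containing these two points are different and satisfy (5). It asserts that $\tau(m,n)=0$ as long as the intervals *chosen* by the APA are longer than $\tilde\varepsilon$.

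## 3. NONREDUNDANCY CONDITIONS

**Lemma 1.** If $y\in I$, then $R(I)\ge c(I)|I|-4\phi(y)$.

*Proof.* The Lipschitz bounds from $y$ to the two endpoints add up to $\phi(u)+\phi(v)\le2\phi(y)+K(I)|I|$. Insert this in (2). □

**Lemma 2.** In an infinite run of either method, every free cell $J$ with $R(J)>0$ is eventually split.

*Proof.* For any free cell $I=[u,v]$ we have $|d|\le L|I|$. We also have $\phi(u)+\phi(v)\ge|d|$, because $\phi\ge0$. Hence

$$R(I)\le L|I|+|d|-2|d|=2L\rho(I).\tag{7}$$

If $J$ is never split, it stays free, and every cell chosen later has characteristic at least $R(J)$. By (7), every later trial point is then at distance at least $R(J)/(2L)$ from all its predecessors. The interval $[a,b]$ cannot hold infinitely many such points. □

**Theorem 1.** Under the assumptions of Section 2, let $x^*$ be a global minimizer, let $\phi(x')-\phi(x^*)\le\delta$ with $\delta\ge0$, and let $m>n\ge k_0$. Suppose that at each iteration $n+1,\dots,m$ of the APA with two processors:

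(i) $x^*$ and $x'$ belong to different cells $J^*$ and $J'$;

(ii) each of these two cells that is free satisfies (5);

(iii) if $J'$ is free, then $|J'|>\tilde\varepsilon$, with $\tilde\varepsilon$ given by (6).

If $\tau(n,0)=0$, which is automatic for $n=k_0$, then $\tau(m,n)=\tau(m,0)=0$.

*Proof.* At each of these iterations at most one trial is running, so $J^*$ or $J'$ is free. Lemma 1 gives, respectively,

$$R(J^*)\ge c(J^*)|J^*|>0\qquad\text{or}\qquad R(J')\ge c(J')|J'|-4\delta>0.$$

Therefore the cells chosen at iterations $n+1,\dots,m$ have positive characteristics.

Call an interval *sequential* if it is a cell of the sequential method at some moment. We show by induction on $k=k_0,\dots,m$ that all intervals between neighboring points of $\{x^1,\dots,x^k\}$ are sequential. For $k=k_0$ this holds because the initial points coincide.

Let the APA split $I$ at iteration $k$. By induction, $I$ is sequential. The sequential method also splits $I$: for $k\le n$ because the interior point $x^k$ lies in $W$, and for $k>n$ by Lemma 2. Both methods split $I$ at $S(I)$, so the two new intervals are sequential. This completes the induction.

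Endpoints of sequential intervals lie in $W$, so $x^1,\dots,x^m\in W$. □

*Remark 1.* Condition (i) is the separation hypothesis of [6], used, as there, once the separating trial has been completed. The three corrections are the following:

- the length condition concerns $J'$ rather than the chosen interval;
- condition (5) holds at the iterations being counted, rather than only eventually;
- the earlier trials are nonredundant.

The argument in [6] itself reaches the inequality $|J'|>\tilde\varepsilon$, but then takes it to follow from the same inequality for the chosen interval. Theorem 1 needs neither bounded trial times nor local minimality of $x'$.

The proof of the main result is complete. The next two statements are corrected forms of Corollaries 3 and 4 of [6]. The first applies to the stopping rule that ends the search when the chosen interval has length at most $\varepsilon$.

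**Corollary 1.** Let $\varepsilon>0$ and let $\theta$ be as in (4). Suppose that $\tau(n,0)=0$, that (i) and (ii) hold at iterations $n+1,\dots,m$, and that $\tilde\varepsilon\le\theta\varepsilon$ whenever $J'$ is free at these iterations. Suppose also that each interval between neighboring points of $\{x^1,\dots,x^n\}$ that contains $x'$ is longer than $\theta\varepsilon$. If the intervals chosen at these iterations are longer than $\varepsilon$, then $\tau(m,0)=0$.

*Proof.* By (4), every interval created at these iterations is longer than $\theta\varepsilon$. So a free cell $J'$, old or new, has $|J'|>\theta\varepsilon\ge\tilde\varepsilon$, which is (iii). □

**Corollary 2.** Let $x^*$ and $x'$ both be global minimizers. If $\tau(n,0)=0$ and (i) and (ii) hold at all iterations after $n$, then the APA never makes a redundant trial.

*Proof.* Take $\delta=0$. Then (iii) holds automatically. □

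For larger values of the reliability parameter, the third correction can be removed.

**Theorem 2.** Let $r\ge1+\sqrt2$. Then the hypotheses of Theorem 1, without the assumption $\tau(n,0)=0$, imply $\tau(m,n)=0$.

*Proof.* Suppose that the APA has split $I=[u,v]$ and has completed the trial at $w=S(I)$. We show that neither part has a larger characteristic than $I$. By reflection, it suffices to treat $[u,w]$.

Let $\sigma$, $A$, and $B$ be the values of $1-(\text{signed slope})/L$ on $I$, $[u,w]$, and $[w,v]$. The slopes are at most $M$ in absolute value, so all three numbers lie in $[2-\sqrt2,\sqrt2]$. By (3), $w-u=\sigma|I|/2$. Averaging the slopes gives $\sigma=A\sigma/2+B(1-\sigma/2)$, that is, $\sigma=2B/(2-A+B)$. By (2),

$$R(I)=L|I|\sigma^2-4\phi(u),\qquad R([u,w])=L|I|\sigma A^2/2-4\phi(u).$$

So we need $A^2\le2\sigma$, which rearranges to $A^2/(2+A)\le B$. This holds because the left side is at most $2/(2+\sqrt2)=2-\sqrt2$.

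By the first paragraph of the proof of Theorem 1, the cell chosen at an iteration $k$, $n<k\le m$, has a positive characteristic. Hence so does every interval in the chain of splits leading to it from an initial interval. By Lemma 2, the sequential method splits these intervals one after another, and $x^k\in W$. □

## 4. COUNTEREXAMPLES

In both examples, $\phi$ is piecewise linear with Lipschitz constant $1$, and the four initial trials are completed before iteration 5. The function has slope $1$ throughout one initial interval. Consequently, Step 1 gives $\mu=1$ at all iterations of both methods, and the assumptions of Section 2 hold.

**Example 1 (the length condition).** Let the graph of $\phi$ join the points

$$(0,0),\quad(6,6),\quad(10,3),\quad(14,3).$$

Take the initial points $0,14,6,10$, and put $r=4$, $x^*=0$, $x'=14$, $\delta=3$, and $n=4$. Every interval satisfies (5), since $L=4$. The function is constant on $J'$, so $\tilde\varepsilon=3$ at all iterations. From (2),

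$$R([0,v])=\tfrac94v\quad(0<v\le6),\qquad R([6,10])=-\tfrac{23}{16},\qquad R([10,14])=4.$$

The leftmost cell always has a positive characteristic, so the sequential method never splits $[6,10]$.

The APA chooses $x^5=9/4$ and $x^6=12$. Let the fifth trial take two units of time and all others one unit. At iteration 7 the fifth trial is still running, and the free cells are $[6,10]$, $[10,12]$, and $[12,14]$. The last two have characteristic $-4$. The APA therefore splits $[6,10]$, and $\tau(7,4)=1/3$.

The chosen intervals have lengths $6$, $4$, and $4$, all greater than $\tilde\varepsilon$. Thus the printed statement fails, even though (5) and separation hold from the start and $\tau(4,0)=0$. Taking $\varepsilon=7/2$ shows that $\theta$ cannot be replaced by $1$ in Corollary 1. All the comparisons are strict, so the example persists if $\phi(14)$ is lowered slightly to make $x'$ a strict local minimizer.

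**Example 2 (the other two corrections).** Let the graph of $\phi$ join the points

$$(0,0),\quad(1,0),\quad(3,2),\quad(5,0),\quad(7,2).$$

Take the initial points $0,7,2,3$, the parameter $r=2$, and equal trial times. Then

$$R([0,2])=\tfrac94,\qquad R([2,3])=-\tfrac72,\qquad R([3,7])=0.$$

The sequential method first splits $[0,2]$ at $3/4$. From then on its leftmost cell $[0,v]$ has characteristic $2v>0$, so $W$ does not meet $(3,7)$.

The APA chooses $x^5=3/4$ and $x^6=5$, and completes both trials before iteration 7. Every cell $[5,v]$ has characteristic $(v-5)/2>0$. By Lemma 2, the APA makes infinitely many trials in $(5,7)$, all of them redundant.

Since $L=2$, condition (5) can fail only when $K(J)=1$ and $s(J)=0$. This happens only for the cell $[3,7]$, because $\phi$ is monotone on every other cell that occurs. Consider two choices of minimizers.

(a) Let $x^*=0$ and $x'=1$. The cells containing these points always satisfy (5), and (i) holds from iteration 7 onward. Yet for every $n\ge6$ there is an $m$ with $\tau(m,n)>0$. So the assumption $\tau(n,0)=0$ cannot be dropped when $r=2$.

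(b) Let $x^*=5$, $x'=0$, and $n=4$. Then $\tau(4,0)=0$, condition (i) always holds, and (5) holds from iteration 7 onward. Yet $\tau(6,4)=1/2$. So it is not enough for (5) to hold eventually.

In both cases $\phi(x')=\phi(x^*)$, and the run does not depend on $\delta$. A sufficiently small $\delta>0$ therefore satisfies both (iii) and the printed length condition up to the iteration in question.

## 5. CONCLUDING REMARKS

Theorem 3 of [6] does not hold as printed. With the three corrections of Remark 1, and under its own assumptions of common initial points and constant $\mu$, it holds with the original local condition (5) and the original threshold (6). The proof consists of two elementary bounds on the characteristic and one induction, and it uses no convergence theorem.

The examples show that each correction is needed even when the other two are made, although the third can be removed for $r\ge1+\sqrt2$. As in [6], nothing is claimed about redundancy while the estimate $\mu$ is still changing.
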